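# Exact Global Optimization of Fractional Programs with Finitely Many Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinkelbach-type methods enclose the maximum of a ratio $f/g$ between bounds that converge superlinearly. We show that the bounds can be made to meet, and we determine how many parametric subproblems this takes. The feasible set is compact, $1\le g\le K$ with $K$ known, subproblems are solved exactly by a black box, and only subproblems are counted. If the problem belongs to a known family with $D$ unknown real parameters, definable in an o-minimal structure, then $D\log_2\log_2K+O(1)$ subproblems give the exact global maximum. The leading term is optimal, even for randomized algorithms. For polynomial data of degree $d$ with $n$ variables and $m$ constraints, $O(D(\log\log K+m+n\log 2d))$ subproblems suffice. For linear ratios over polytopes, $O(m^2n)$ suffice for every $K$. In addition, a simple algorithm that needs no knowledge of a family is shown to converge superlinearly for continuous data and to terminate for semialgebraic data.

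**Key words.** Global optimization, fractional programming, finite termination, oracle complexity.

## 1. Introduction

Let $f$ and $g>0$ be continuous on a nonempty compact set $S\subset\mathbb R^n$. The fractional programming problem asks for the value

$$\lambda^*=\max_{x\in S}\frac{f(x)}{g(x)}\tag{P}$$

and for a point attaining it. Schaible and Ibaraki (1983) survey its applications. We suppose that bounds on the denominator are known, and scale so that $1\le g\le K$ on $S$, with $K\ge4$. All logarithms are to base 2.

The parametric approach of Dinkelbach (1967) finds $\lambda^*$ as the zero of

$$M(\lambda)=\max_{x\in S}\,(f(x)-\lambda g(x)).\tag{GP}$$

Each evaluation of $M$ is a global optimization problem, and we refer to it as a *call*. Dinkelbach's iterates are lower bounds that converge superlinearly (Schaible, 1976). Pardalos and Phillips (1991) added secant upper bounds and showed, by an argument that uses $M''$, that these converge superlinearly too.

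Later work has improved the rates. Chen, Zheng and Xia (2025) obtain, for smooth $M$, cubic convergence of one bound with two calls per iteration, and average order $\sqrt5$ with one. Wang, Chen and Xia (2026) show that the minimax error of deterministic methods after $N$ calls is $(\Theta(1/N))^N$ without smoothness. They also find the optimal orders, up to $1+\sqrt3$, for a range of Hölder classes. Local iterations based on values and first derivatives cannot exceed order 3 on general smooth functions (Brent, Winograd and Wolfe, 1973). All of these guarantees require more and more calls as the tolerance tends to zero.

Exact solution is known in special settings. Radzik (1992) and Dadush et al. (2020) give strongly polynomial iteration bounds for linear 0–1 ratios. Parametric search (Megiddo, 1979; Toledo, 1993) is exact, but it needs access to the comparisons made inside the subproblem solver. Certain quadratic ratios have exact semidefinite reformulations (Nguyen, Sheu and Xia, 2014). For rational data, root separation turns a sufficiently accurate answer into an exact one, at a cost that grows with the bit length.

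The methods presented here keep the solver as a black box and reach error zero for nonlinear problems with real data. They use the fact that a problem usually has a known form, with some number $D$ of coefficients left free. The results are as follows.

- For every family definable in an o-minimal structure, $D\log\log K+c$ calls solve (P) exactly, where $c$ depends only on the family (Theorem 1). Neither concavity of the data nor smoothness of $M$ is assumed.
- For polynomial data, a count with the same leading term and with polynomial dependence on the dimensions is achieved (Theorem 2 and Corollary 1). Indefinite quadratic ratios over a polytope with $m$ constraints take $O(mn(m+\log\log K))$ calls, and linear ratios take $O(m^2n)$ (Corollary 2).
- The term $D\log\log K$ is necessary, already for a bilinear numerator and a linear denominator over a polygon (Theorem 3).
- When no family is known, superlinear convergence of both bounds for all continuous data can be combined with finite termination for all semialgebraic data (Theorem 4).

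The lower bounds quoted earlier do not conflict with these results, because they concern classes with no fixed number of parameters. As in those bounds, arithmetic is exact and only calls are counted. The work between calls in Theorems 1 and 2 is not claimed to be polynomial, and for a general o-minimal structure Theorem 1 asserts only the existence of a strategy.

Several ingredients have precedents. Radzik (1992) measures progress by the decrease of values and slopes together. Sontag (2002) identifies parameters by a dimension count, and Cole (1987) advances many searches at once by weighted medians. The difficulty here is that a call need not lower the dimension of the set of possible parameters. The main step, Lemma 2, forces a call that does.

## 2. Problem Formulation and Mathematical Properties

A call at $\lambda$ returns $M(\lambda)$ and a maximizer $x$ in (GP), together with $f(x)$ and $g(x)$. Since $M$ is a maximum of affine functions with slopes in $[-K,-1]$, it has the following standard properties.

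LEMMA 1 (cf. Dinkelbach, 1967). *The function $M$ is convex, and*

$$\mu-\lambda\le M(\lambda)-M(\mu)\le K(\mu-\lambda)\qquad(\lambda<\mu).$$

*Its only zero is $\lambda^*$, and every maximizer in (GP) at $\lambda^*$ solves (P).*

An algorithm *solves* (P) if it makes a call at $\lambda^*$. That call supplies an optimal point and certifies it. All algorithms below stop as soon as a call returns the value zero.

A *bracket* is an interval $(a,b)$ whose ends have been called, with $M(a)>0>M(b)$. Calls at $0$ and at $2M(0)$ give a bracket, by Lemma 1. A call inside the bracket replaces one of its ends. Binary search on a set of $p\ge1$ points takes at most $\log p+1$ calls, after which the bracket contains none of them.

An *arc* is the graph $v=u(\lambda)$ of a $C^1$ function on an open interval whose derivative is monotone. A *curve of size $J\ge1$* is a union of at most $J$ vertical lines and at most $J$ pairwise disjoint arcs. It is *straight* if all its arcs are affine. The next lemma shows how to find a point of the graph of $M$ that lies outside a given curve.

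LEMMA 2. *Let $C$ be a curve of size $J$. There is a set $T_1$ of at most $6J$ points, depending only on $C$ and $K$, with the following properties.*

(1) *If $C$ contains the graph of $M$, then $\lambda^*\in T_1$.*

(2) *Suppose a bracket $(a,b)$ misses $T_1$. The values already observed determine a set $T_2$ of at most $6J\log K$ points, or of two points if $C$ is straight, such that the following holds. For every bracket $(a',b')\subset(a,b)$ that misses $T_2$, the observed values determine $\eta_0>0$ such that, for each $0<\eta\le\eta_0$, at least one of*

$$(a',M(a')),\qquad(a'+\eta,M(a'+\eta))$$

*lies outside $C$.*

*Proof.* For an arc $u$, the set $I_u=\{\lambda:-K\le u'(\lambda)\le-1\}$ is an interval, possibly empty or a single point. Let $T_1$ consist of the abscissas of the vertical lines and, for each arc, the finite ends of its domain, the finite ends of $I_u$, and the zero of $u$ in $I_u$ if there is one. Then $|T_1|\le6J$.

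Suppose $C$ contains the graph of $M$ and $\lambda^*\notin T_1$. Near $\lambda^*$ the curve consists of finitely many disjoint continuous graphs, so $M$ coincides there with one arc $u$. Then $\lambda^*\in I_u$ and $u(\lambda^*)=0$, so $\lambda^*\in T_1$ after all. This proves (1).

Now let $(a,b)$ miss $T_1$. Each arc is defined on all of $(a,b)$ or on none of it. Each $I_u$ either misses $(a,b)$ or contains it, and in the latter case $u$ has constant sign there. Call $u$ *relevant* if $(a,b)\subset I_u$ and $u>0$ on $(a,b)$. Put $B=-M(b)$ and

$$\alpha=\max\Big\{a+\frac{M(a)}{2K},\ b-2B\Big\},\qquad\beta=b-\frac B{2K}.$$

Lemma 1 gives $\lambda^*\ge a+M(a)/K$ and $b-B\le\lambda^*\le b-B/K$. Hence $a<\alpha<\lambda^*<\beta<b$. For a relevant arc,

$$u(\beta)\ge b-\beta=\frac B{2K},\qquad u(\alpha)-u(\beta)\le K(b-\alpha)\le2KB.$$

Thus on $[\alpha,\beta]$ the monotone functions $u$ and $|u'|$ vary by factors of at most $1+4K^2$ and $K$, respectively. At most $3\log K+3$ points therefore cut $[\alpha,\beta]$ into closed intervals on each of which both vary by a factor of at most 2. Let $T_2$ consist of $\alpha$, $\beta$ and these points for all relevant arcs, so that $|T_2|\le6J\log K$. If $C$ is straight, take $T_2=\{\alpha,\beta\}$.

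Let $(a',b')$ miss $T_2$. Then $[a',b']\subset[\alpha,\beta]$. We may assume that $(a',M(a'))\in C$, so this point lies on a unique arc $u$. By continuity we can choose $0<\eta_0<b'-a'$ so that every other arc $w$ over $(a,b)$ satisfies

$$|w(a'+\eta)-M(a')|>K\eta\qquad(0<\eta\le\eta_0).$$

Suppose that $(a'+\eta,M(a'+\eta))\in C$ for such an $\eta$. By Lemma 1 this point also lies on $u$. The chord of $M$ through the two points then has slope $u'(\xi)\in[-K,-1]$ for some $\xi\in(a',a'+\eta)$. Since also $u(a')=M(a')>0$, the arc $u$ is relevant. Convexity of $M$ gives

$$M(b')\ge u(a')-|u'(\xi)|\,(b'-a').$$

If $C$ is straight, the right side equals $u(b')>0$. Otherwise $|u'|\ge|u'(\xi)|/2$ on $[a',b']$, so the right side is at least

$$u(a')-2\big(u(a')-u(b')\big)=2u(b')-u(a')\ge0.$$

Both cases contradict $M(b')<0$. □

Given a bracket, the lemma yields the following procedure.

**Escape**$(C)$:

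1. Perform binary search on $T_1$.
2. Form $T_2$ and perform binary search on it.
3. With $a'$ the current lower bound, make a call at $a'+\eta_0$. Return a point from Lemma 2 that lies outside $C$.

It either solves (P) or finds a point of the graph of $M$ outside $C$, using at most

$$\log\log K+2\log(6J)+3\tag{1}$$

calls.

## 3. Upper Bounds on the Number of Subproblems

Fix an o-minimal expansion of the real field. Examples are the semialgebraic sets and the sets definable with polynomials, $\exp$ and $\log$ (Wilkie, 1996). If $f$, $g$ and $S$ depend definably on a parameter $\theta$, then so does $M$. We use three facts (van den Dries, 1998, Chapters 3, 4 and 7):

- Definable sets have finite $C^2$ cell decompositions.
- In a definable family, the parameters at which the fibre has a given dimension form a definable set.
- If a real definable function has infinitely many level sets of dimension $r\ge0$, then its domain has dimension at least $r+1$.

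The empty set has dimension $-\infty$.

THEOREM 1. *Let $M_\theta(\lambda)$ be a definable function of $(\theta,\lambda)\in\Theta\times\mathbb R$, where $\Theta\subset\mathbb R^D$. There is a constant $c$ with the following property. For each $K\ge4$, a deterministic algorithm solves every problem (P) with $1\le g\le K$ and $M\in\{M_\theta:\theta\in\Theta\}$ in at most*

$$D\log\log K+c$$

*calls. The family may also depend definably on known parameters, such as $K$, and $c$ is independent of these.*

*Proof.* For $0\le j\le D$ and a list $z=(\lambda_1,v_1,\dots,\lambda_j,v_j)$, put

$$V_z=\{\theta\in\Theta:M_\theta(\lambda_i)=v_i\text{ for }i\le j\}.$$

Any known parameters are carried along as further coordinates of $z$. Call $z$ *good* if $\dim V_z\le D-j$, and for good $z$ let

$$U_z=\{(\lambda,v):\dim V_{(z,\lambda,v)}\ge D-j\}.$$

For fixed $\lambda$, the sets $V_{(z,\lambda,v)}$ are the level sets of $\theta\mapsto M_\theta(\lambda)$ on $V_z$. Hence $U_z$ meets each vertical line in a finite set.

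For each $j$, the set of all $(z,\lambda,v)$ with $z$ good and $(\lambda,v)\in U_z$ is definable. Decompose it into $C^2$ cells. Since its vertical fibres are finite, each cell is a graph $v=u(z,\lambda)$ over a base cell. Subdivide the base cells whose $\lambda$-fibres are intervals so that $\partial^2u/\partial\lambda^2$ has constant sign on each part. For fixed $z$, each of the resulting finitely many disjoint cells contributes an arc, a point, or nothing. Covering the points by vertical lines, we find that $U_z$ lies in a curve $C_z$ whose size $J$ does not depend on $z$.

Obtain a bracket and start with the empty list, which is good. While $j<D$, run Escape$(C_z)$ and append the point it returns. That point lies outside $U_z$, so the longer list is good. The true parameter always remains in $V_z$.

When $j=D$, it follows that $U_z$ contains the graph of $M$. By Lemma 2(1), binary search on $T_1$ now solves (P). By (1), the total number of calls is at most

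$$2+D\big(\log\log K+2\log(6J)+3\big)+\log(6J)+1.\qquad\square$$

For algebraic families the constant can be controlled. A family of problems has *type* $(D,E)$ if there is a finite list of nonconstant real polynomials $P_i(\theta,\lambda,v)$, with $\theta\in\mathbb R^D$ and with degrees summing to at most $E$, such that the following holds:

> Each member has a parameter $\theta$ for which every point of the graph of $M$ is a zero of some $P_i(\theta,\cdot,\cdot)$ that is not the zero polynomial.

The type is *linear* if each $P_i$ has degree at most one in $(\lambda,v)$. Section 5 supplies such lists. We take $D\ge1$ and $E\ge2$, and put $J=7E^3$.

LEMMA 3. *The real zero set of a nonzero real polynomial in $(\lambda,v)$ of degree at most $E$ lies in a curve of size $J$. The curve can be taken straight if the polynomial is a product of real factors of degree at most one.*

*Proof.* Mark the at most $E$ real zeros of the factors that depend only on $\lambda$. Remove these factors and all repetitions, and call the result $Q$. We may assume that $Q$ is nonconstant.

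Mark the at most $E$ real zeros of the leading coefficient of $Q$ in $v$. Mark also the abscissas of the common real zeros of $Q$ and $Q_v$. These two polynomials are coprime, so Bézout's theorem gives at most $E^2$ such points. Between marks, the zero set consists of at most $E$ disjoint analytic graphs $v=u(\lambda)$, each lying on one irreducible factor of $Q$. On them

$$u''=-H/Q_v^3,\qquad H=Q_{\lambda\lambda}Q_v^2-2Q_{\lambda v}Q_\lambda Q_v+Q_{vv}Q_\lambda^2.$$

For each irreducible factor that does not divide $H$, mark the abscissas of its common real zeros with $H$. This adds at most $3E^2$ marks. Between marks, each $u''$ now vanishes identically or nowhere.

Take the vertical lines through the at most $6E^2$ marks, and the at most $(6E^2+1)E$ arcs between them. For a product of linear factors these arcs are affine. □

We also use Bézout's inequality (Heintz, 1983). If $Y\subset\mathbb C^D$ is an irreducible variety and a polynomial $\Pi$ of degree at most $E$ does not vanish identically on $Y$, then the components of $Y\cap\{\Pi=0\}$ have dimension $\dim Y-1$, and their degrees sum to at most $E\deg Y$.

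LEMMA 4. *Consider a family of type $(D,E)$. To each irreducible variety $Y\subset\mathbb C^D$ one can assign a curve $C_Y$ of size $J$, straight if the type is linear, with the following property. Each real point $(\lambda,v)\notin C_Y$ determines a list of irreducible varieties of dimension $\dim Y-1$ and total degree at most $E\deg Y$. If the parameter $\theta$ of the problem lies in $Y$ and $v=M(\lambda)$, then $\theta$ lies in one of them. In particular, if $Y=\{\theta\}$, then $C_Y$ contains the graph of $M$.*

*Proof.* Let $I$ be the set of $i$ for which $P_i$ does not vanish identically on $Y\times\mathbb C^2$. For $i\in I$, choose $\theta_i\in Y$ with $P_i(\theta_i,\cdot,\cdot)\not\equiv0$. Let $Q_i$ be the real or the imaginary part of this polynomial, chosen to be nonzero. Obtain $C_Y$ by applying Lemma 3 to $\prod_{i\in I}Q_i$.

If $(\lambda,v)\notin C_Y$, then $P_i(\theta_i,\lambda,v)\ne0$ for all $i\in I$. Since $Y$ is irreducible, $\Pi=\prod_{i\in I}P_i(\cdot,\lambda,v)$ does not vanish identically on $Y$. List the components of $Y\cap\{\Pi=0\}$. If $\theta\in Y$ and $v=M(\lambda)$, then the index supplied by the definition of type belongs to $I$, so $\Pi(\theta)=0$. When $Y$ is a point the list is empty, which gives the last assertion. □

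The next algorithm runs Escape for many varieties at once. A *candidate* consists of a variety $Y$, a stage (1 or 2), and a finite set of test points. These are the points of $T_1$ or $T_2$ for $C_Y$, according to the stage, that lie in the bracket when the candidate is created, together with the midpoint of that bracket.

A candidate is created with a *mass*, which is divided equally among its test points. The share $w$ of each point is its *weight*. A test point is *live* while it lies in the bracket. The algorithm has an integer parameter $\nu\ge2$.

**Exact**$(\nu)$:

1. Obtain a bracket. Create a stage 1 candidate with $Y=\mathbb C^D$ and mass 1.
2. Repeat $\nu$ times, as long as live points remain: make a call at a weighted median of all live points and update the bracket.
3. Declare the candidates with no live point *exhausted*. Make one call at $a+\eta$, where $a$ is the current lower bound and $\eta>0$ is small enough for Lemma 2(2) to apply to every exhausted stage 2 candidate. This call does not change the bracket.
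4. Replace each exhausted stage 1 candidate by a stage 2 candidate with the same $Y$ and mass $2^{-\nu}w$.
5. For each exhausted stage 2 candidate, step 3 has given a point of the graph of $M$ outside $C_Y$. Replace the candidate by stage 1 candidates for the varieties $Y'$ of Lemma 4, with masses $2^{-\nu}w\deg Y'/(E\deg Y)$. Go to step 2.

THEOREM 2. *For a known family of type $(D,E)$ with $1\le g\le K$, algorithm Exact with $\nu=\lceil\sqrt{\log\log K}\,\rceil+1$ solves every member in at most*

$$D\Big(\log\log K+O\big(\sqrt{\log\log K}+\log E\big)\Big)$$

*calls. If the type is linear, Exact$(2)$ needs only $O(D\log E)$ calls. The implied constants are absolute.*

*Proof.* Let $\Phi_t$ be the total live weight after $t$ passes through steps 2–5, so that $\Phi_0=1$. At the start of a pass every candidate has a live point. The weights $w$ of the candidates exhausted in pass $t+1$, counted once per candidate, therefore sum to at most $\Phi_t$. Steps 4 and 5 thus add weight at most $2^{-\nu}\Phi_t$. Each call in step 2 at least halves the live weight, so step 2 leaves at most $2^{-\nu}\Phi_t$. Hence

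$$\Phi_t\le2^{-(\nu-1)t}.\tag{2}$$

By Lemma 4, we can follow a chain of candidates whose varieties contain the true parameter $\theta$. A stage 1 candidate has at most $7J$ test points, and a stage 2 candidate has at most $7J\log K$. Put

$$\Gamma=2^{2\nu}\cdot49J^2E\log K.$$

By induction, the stage 1 candidate of the chain with $\dim Y=D-j$ has mass at least $\Gamma^{-j}\deg Y$.

If the chain reaches $Y=\{\theta\}$, then $\lambda^*$ is one of its test points, by Lemma 4 and Lemma 2(1). That candidate cannot be exhausted before (P) is solved. So after every completed pass, the current candidate of the chain has a live point of weight at least $\Gamma^{-D}/(7J)$. Comparison with (2) shows that the number $t$ of completed passes satisfies

$$(\nu-1)t\le D\log\Gamma+\log(7J)=D\big(\log\log K+2\nu+O(\log E)\big).$$

The total number of calls is at most $2+(\nu+1)(t+1)$. Since

$$\frac{\nu+1}{\nu-1}\le1+\frac2{\sqrt{\log\log K}}\le3,$$

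the first bound follows. For linear type a stage 2 candidate has at most three test points. The factor $\log K$ can then be omitted from $\Gamma$, and $\nu=2$ gives the second bound. □

## 4. Lower Bounds on the Number of Subproblems

The algorithms above choose their calls from the values of $M$ alone. The following bounds hold even for algorithms that also use the maximizers, and that are only asked to output $\lambda^*$.

THEOREM 3. *Let $D\ge1$ and $q\ge2$ be integers, and let $\log K\ge4D\,2^q$. There are two families with $f=Kx_1x_2$, $g=Kx_1$ and $1\le g\le K$:*

(a) *one whose feasible sets are convex polygons, given by $D+2$ linear inequalities with coefficients affine in $\theta\in\mathbb R^D$;*

(b) *one of linear type $(D,\,2D^22^q)$, whose feasible sets are finite.*

*For each family there is a choice of returned maximizers under which every deterministic algorithm needs at least $D(q-1)$ calls in the worst case. A randomized algorithm that makes at most $N$ calls, and is correct with probability at least $1/2$ on every member, needs $N\ge D(q-\log(q+1)-4)$.*

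*Proof.* Write $(s,r)$ for $(x_1,x_2)$, and put $k=2^q-1$ and $\varepsilon=1/K$. For indices $j_1,\dots,j_D\in\{1,\dots,k\}$ define

$$t_0=1,\qquad t_i=4^{-j_i}t_{i-1},\qquad y_1=\tfrac12,\qquad y_{i+1}=y_i-2^{-i-1}t_i,$$

and let $\theta=(t_1,\dots,t_D)$. Since $\log K\ge4kD+D+1$, we have $\varepsilon\le2^{-D-1}t_D^2$.

Let $L_i(s)=y_i-2^{-i}s$ and $\psi_i=\min\{L_1,\dots,L_i\}$. The lines $L_i$ and $L_{i+1}$ cross at $s=t_i$. Hence $\psi_i=L_i$ for $s\le t_{i-1}$, and $\psi_D=\psi_i$ for $s\ge t_i$. The function $\psi_i$ depends only on $j_1,\dots,j_{i-1}$.

In case (a), let $G=[4^{-kD},1]$, and let $S$ be the convex hull of $(\varepsilon,0)$ and the points $(t_i,\psi_D(t_i))$, $0\le i\le D$. It is given by

$$r\ge0,\qquad r\le L_i(s)\quad(1\le i\le D),\qquad(t_D-\varepsilon)\,r\le L_D(t_D)\,(s-\varepsilon).$$

In case (b), let $G=\{4^{-l}:0\le l\le kD\}$, and let $S$ consist of $(\varepsilon,0)$ and the points $(s,\psi_D(s))$ with $s\in G$ and $s\ge t_D$. The polynomials $v+\lambda$ and $v-Ks(L_i(s)-\lambda)$, for $s\in G$ and $1\le i\le D$, have degree one in $(\theta,\lambda,v)$. There are at most $2D^22^q$ of them, so the type is as stated.

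In both cases the ratio is $r$, and

$$\lambda^*=L_D(t_D)=y_{D+1}-2^{-D-1}t_D>0.$$

Define the *windows*

$$W_i=\big(y_i-2^{1-i}t_i,\ \ y_i-2^{-i-1}t_i\big),\qquad1\le i\le D.$$

The right end of $W_i$ is $y_{i+1}$. From $t_{i+1}\le t_i/4$ we get $W_1\supset\dots\supset W_D\ni\lambda^*$. For fixed $j_1,\dots,j_{i-1}$, the $k$ possible windows $W_i$ are disjoint.

Suppose first that $\lambda\ge y_{D+1}$. As $y_{D+1}\le1$, we have $(\lambda-\lambda^*)/\lambda\ge2^{-D-1}t_D$. Each feasible point with $s\ge t_D$ therefore satisfies

$$s(\lambda-r)\ge t_D(\lambda-\lambda^*)\ge\varepsilon\lambda.$$

The region $\{s>0,\ r\le\lambda-\varepsilon\lambda/s\}$ is convex and contains $(\varepsilon,0)$, so it contains $S$. Thus $(\varepsilon,0)$ is a maximizer in (GP), and we return it. For $\lambda<y_{D+1}$ we return the maximizer with the largest $s$.

Suppose next that $\lambda\le y_i-2^{1-i}t_i$. The function $F(s)=s(\psi_i(s)-\lambda)$ is then nondecreasing on $[0,t_i]$. Every feasible point has $s(r-\lambda)\le F(s)$, and $(s,\psi_i(s))$ is feasible for all $s\in G$ with $s\ge t_i$. Hence the point returned is $(\bar s,\psi_i(\bar s))$, where $\bar s$ is the largest maximizer of $F$ on $G$. This point does not depend on $j_i,\dots,j_D$. The two cases together give:

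> (∗) If $\lambda\notin W_i$, the answer depends only on $\lambda$, on $j_1,\dots,j_{i-1}$, and on the side of $W_i$ on which $\lambda$ lies.

Against a deterministic algorithm we fix the indices in order. With $j_1,\dots,j_{i-1}$ fixed, start with all $2^q-1$ values of $j_i$. At each call, discard the value whose window contains $\lambda$, if there is one. Of the two groups whose windows lie to the left and to the right of $\lambda$, keep the larger, and give the answer that is common to it by (∗).

At least $2^{q-p}-1$ values survive $p$ calls. After $q-1$ calls, fix a surviving value and pass to $j_{i+1}$. All earlier calls lie outside $W_i$, so their answers are valid for all choices of the later indices. After $D(q-1)-1$ calls, at least three values of $j_D$ survive, and they give different values of $\lambda^*$. This proves the deterministic bound.

For the randomized bound, choose the indices uniformly and fix the algorithm's random bits. Let $\delta_p$ be the largest number of the windows $W_1,\dots,W_D$ that contain any one of the first $p$ calls. We claim that $\delta_1,\dots,\delta_N$, together with the side of $\lambda^*$ on which each call lies, determine the whole run.

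Indeed, the earlier answers determine the $p$-th call. By disjointness, a call in $W_{\delta_p}$ determines $j_1,\dots,j_{\delta_p}$. If $\delta_p=D$, the problem is then known. Otherwise the $p$-th call lies outside $W_{\delta_p+1}$, and (∗) determines its answer.

The sequence $\delta_p$ is nondecreasing, so there are at most $2^N\binom{N+D}D$ possible outputs. The $k^D$ values of $\lambda^*$ are distinct. We may assume $N\le Dq$, and then the probability of success is at most

$$2^N\binom{N+D}Dk^{-D}\le2^N\big(e(q+1)\big)^D\,2^{-D(q-1)}.$$

If this is at least $1/2$, then $N\ge D(q-\log(q+1)-4)$. □

For $\log K\ge16D$, the largest admissible $q$ gives the deterministic lower bound

$$D(\log\log K-\log D-4).$$

The polygons in (a), taken for all $1>t_1>\dots>t_D>1/K$, form a family that is semialgebraic in $(K,\theta)$. For fixed $D$, its deterministic complexity is therefore $D\log\log K+O(1)$, and Theorem 1 is sharp up to its additive constant. Randomization does not change the leading term.

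Likewise, for $E\ge64D^3$ and large $K$, part (b) gives the lower bound $D(\log E-2\log D-3)$. In this range the second bound of Theorem 2 is sharp up to a constant factor.

## 5. Special Cases

Theorem 1 applies to any fixed formula built from polynomials, exponentials and logarithms. For example, the ratio $\sum_i\log(1+\theta_ix_i)/(1+\sum_ix_i)$ over $[0,1]^n$, with unknown $\theta_i>0$, is covered with $D=n$.

For polynomial data we obtain an explicit bound. The proof uses the standard deformation of the critical point method (see Basu, Pollack and Roy, 2006), in a form that needs no regularity assumption.

COROLLARY 1. *Let $f,g,h_1,\dots,h_m$ be known real polynomials of degree at most $d\ge1$ in $(\theta,x)\in\mathbb R^D\times\mathbb R^n$. Let $\theta$ be unknown, and suppose that $S=\{x:h_j(\theta,x)\ge0\text{ for all }j\}$ is nonempty and compact, with $1\le g\le K$ on $S$. Then (P) can be solved in at most*

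$$D\Big(\log\log K+O\big(\sqrt{\log\log K}+m+n\log2d\big)\Big)$$

*calls.*

*Proof.* By Theorem 2 it suffices to show that the family has type $(D,E)$ with $\log E=O(m+n\log2d)$. Put $\varphi=f-\lambda g$. For $I\subset\{1,\dots,m\}$ and a new variable $\sigma$, consider the equations

$$x_i^{2d}=\sigma\,\frac{\partial}{\partial x_i}\Big(\varphi-\sigma\sum_{j\in I}h_j^2\Big),\qquad i=1,\dots,n.\tag{3}$$

The right sides have degree at most $2d-1$ in $x$ and total degree at most $2d+1$. Substituting a right side for $x_i^{2d}$ in a monomial thus lowers the degree in $x$, and raises the total degree by at most one.

Let $X$ be the vector of the $R=(2d)^n$ monomials in $x$ whose exponents are all below $2d$. The entries of $\varphi X$ have degree at most $3nd$ in $x$ and total degree at most $3nd+1$. Repeated substitution therefore gives an $R\times R$ matrix $A_I(\theta,\lambda,\sigma)$, with polynomial entries of degree at most $7nd$, such that $\varphi X=A_IX$ at every solution of (3). Since $X$ contains the entry 1, the polynomial

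$$\det(v\,\mathrm{Id}-A_I)=\sum_l\sigma^lP_{I,l}(\theta,\lambda,v)\tag{4}$$

vanishes at $v=\varphi(x)$ for every solution $x$. Take as our list all nonconstant $P_{I,l}$. Their degrees sum to at most $E=2^m(7ndR+1)^2$.

Now fix $\theta$ and $\lambda$, and a closed ball with $S$ in its interior. For $\sigma>0$, let $x_\sigma$ maximize over this ball the $C^1$ function

$$\varphi(x)-\sigma\sum_j\min\{h_j,0\}^2-\frac1{(2d+1)\sigma}\sum_ix_i^{2d+1}.$$

Comparison with a maximizer of $\varphi$ on $S$ shows that, as $\sigma\to\infty$, every limit point of $x_\sigma$ is feasible and $\varphi(x_\sigma)\to M(\lambda)$. Hence $x_\sigma$ is interior to the ball for large $\sigma$. It then solves (3) with $I=\{j:h_j(\theta,x_\sigma)<0\}$. Pass to a sequence $\sigma\to\infty$ on which $I$ is constant.

The polynomial (4) is monic in $v$, so there is a largest $l$ with $P_{I,l}(\theta,\cdot,\cdot)\not\equiv0$. Put $v=\varphi(x_\sigma)$ in (4), divide by $\sigma^l$, and take the limit. This gives $P_{I,l}(\theta,\lambda,M(\lambda))=0$, as required. □

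COROLLARY 2. *Let $S\subset\mathbb R^n$ be a nonempty polytope given by $m$ inequalities, let $1\le g\le K$ on $S$, and let all coefficients of the problem be unknown reals. If $f$ and $g$ are quadratic, with no condition on definiteness, then $O(mn(m+\log\log K))$ calls solve (P). If they are affine, then $O(m^2n)$ calls suffice.*

*Proof.* Take all the coefficients as $\theta$. Boundedness forces $m>n$, so $D=O(mn)$. The first claim is Corollary 1 with $d=3$.

For the second, write $S=\{x:Ax\le b\}$, $f=c^tx+c_0$ and $g=e^tx+e_0$. Each $M(\lambda)$ is attained at a vertex $A_I^{-1}b_I$, where $I$ is a set of $n$ rows. Hence $(\lambda,M(\lambda))$ is a zero of

$$\det(A_I)\,(v-c_0+\lambda e_0)-(c-\lambda e)^t\operatorname{adj}(A_I)\,b_I,$$

in which the coefficient of $v$ is nonzero. The family thus has linear type with $E\le2^m(n+2)$, and Theorem 2 applies. □

Finally, finite termination can be obtained without knowing any family, by the familiar device of guessing an algebraic equation from interpolation data. The following algorithm needs only linear algebra and the real roots of univariate polynomials between calls.

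**Interp**$(S,f,g)$:

1. Set $\lambda_0:=f(x)/g(x)$ for some $x\in S$, and set $p:=1$.
2. Perform the next $p^2+1$ Dinkelbach steps $\lambda_{k+1}:=f(x_k)/g(x_k)$, where $x_k$ is the maximizer returned at $\lambda_k$. Record the bounds $\lambda_k$ and $\gamma_k:=\lambda_k+M(\lambda_k)$.
3. Look for a nonzero polynomial $Q(\lambda,v)$ of degree at most $p$ that vanishes at these $p^2+1$ points $(\lambda_k,M(\lambda_k))$. If there is one, remove all factors $v$ from it and make a call at each real zero of $Q(\lambda,0)$.
4. Set $p:=p+1$ and go to step 2.

THEOREM 4. *For continuous $f$ and $g$ on a nonempty compact set $S$, with $1\le g\le K$, algorithm Interp maintains $\lambda_k\le\lambda^*\le\gamma_k$. Either it solves (P), or the gap after $N$ calls is $o(\rho^N)$ for every $\rho>0$. If $f$, $g$ and $S$ are semialgebraic, it solves (P) after finitely many calls.*

*Proof.* Suppose the algorithm never stops. Then $\lambda_k$ increases strictly to $\lambda^*$, and $(\lambda^*-\lambda_{k+1})/(\lambda^*-\lambda_k)\to0$ (Schaible, 1976). By Lemma 1, $\gamma_k\ge\lambda^*$ and $\gamma_k-\lambda_k\le K(\lambda^*-\lambda_k)$. Step 3 adds at most $p$ calls to each block of $p^2+1$, so the stated rate follows.

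If the data are semialgebraic, then so is $M$. On some interval $(\lambda^*-\eta,\lambda^*)$ it is therefore analytic and satisfies $P_0(\lambda,M(\lambda))=0$ for an irreducible real polynomial $P_0$. By continuity, $P_0(\lambda^*,0)=0$. Since $M>0$ on the interval, $P_0$ is not a multiple of $v$.

For large $p$ we have $p\ge\deg P_0$, and all the iterates of step 2 lie in this interval. Step 3 then finds some $Q$, which has more than $p\deg P_0$ zeros in common with $P_0$. By Bézout's theorem $P_0$ divides $Q$, and this remains true after the factors $v$ are removed. So step 3 makes a call at $\lambda^*$, a contradiction. □

Theorem 4 gives no uniform bound on the number of calls. We leave open whether the counts in Corollary 2 can be attained with polynomial work between calls.
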